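# A Sharp Cost Threshold for Convex Surrogates in Regression with Multi-Expert Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with deferral, a learner either predicts a real label or passes the input to one of several experts. The known surrogate losses cover any bounded regression loss, but they are non-convex whenever that loss is, as for the standard redescending losses of robust regression. We determine when a consistent *convex* surrogate with finitely many outputs exists. For every smooth regression loss satisfying a mild nondegeneracy condition, one exists if and only if the smallest of the experts' cost bounds is below a critical value determined by the loss. Below that value, we construct a Lipschitz convex surrogate with a linear consistency bound. The critical cost is infinite for real-analytic losses such as the Cauchy, Welsch and Geman–McClure losses, which can therefore be convexified exactly even without an expert. Two classical non-smooth losses also have a threshold: it is $(3+2\sqrt{21})/25$ for Tukey's biweight and zero for the truncated square. We further estimate the number of outputs needed for labels in $[-B,B]$. Without an expert, it is $\Theta(B^2)$ for the Welsch loss, $e^{(\pi/2+o(1))B}$ for the Geman–McClure loss, and infinite for the biweight. A single sufficiently cheap expert reduces all three to $O(\log B)$.

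## 1 Introduction

A regression system need not answer every query itself. When the label is hard to predict, it can call on a human specialist or a larger model, at a cost. Such applications often involve outliers or multimodal labels, for which the natural regression losses saturate and are not convex.

Can such a system be trained with a convex loss, without giving up consistency? In classification, a positive answer underlies most algorithms for abstention and deferral, and it is obtained by giving each label a score. In regression there is a continuum of labels. Scoring a finite grid of them gives a convex surrogate, but the discretization error destroys consistency.

Mao, Mohri and Zhong (2024) introduced regression with multi-expert deferral and gave consistent surrogates for arbitrary bounded regression losses. They observed that the score-based formulation does not carry over from classification. Their surrogates instead keep the regression loss as a factor, and so inherit its non-convexity. This leaves open whether the non-convexity belongs to those surrogates or to the problem.

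We show that the answer depends on the cost of the experts and changes at a sharp threshold. The obstruction is a label distribution whose risk is infinitely flat at a minimizer. A convex surrogate exists exactly when some expert is guaranteed to be strictly better than the predictor on every such distribution (Section 3). We then show that the first stage of a two-stage method can need far more outputs than a whole single-stage system (Section 4). Finally, we compute the threshold for the biweight and the truncated square (Section 5). Table 1 lists the consequences for four losses that earlier guarantees treat alike.

**Table 1.** Critical cost $c^*$ and least dimension $D^*$ of a consistent convex surrogate for $\mathsf L(t,y)=1-K(t-y)$ on $[-B,B]$, $B\ge2$. Here $n_e$ is the number of experts and $\bar c$ is their smallest cost bound. Constants in the last column depend on $\bar c$.

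| Loss | $K(s)$ | $c^*$ | $D^*$, no expert | $D^*$, $0<\bar c<1$ |
|---|---|---|---|---|
| Welsch | $e^{-s^2/2}$ | $\infty$ | $\Theta(B^2)$ | $\le n_e+O(\log B)$ |
| Geman–McClure | $1/(1+s^2)$ | $\infty$ | $e^{(\pi/2+o(1))B}$ | $\le n_e+O(\log B)$ |
| Biweight | $(1-s^2)_+^3$ | $\frac{3+2\sqrt{21}}{25}$ | $\infty$ | $\le n_e+O(\log B)$ if $\bar c<c^*$; $\infty$ if $\bar c>c^*$ |
| Truncated square | $(1-s^2)_+$ | $0$ | $\infty$ | $\infty$ |

**Previous related work.** Convex surrogates for classification with abstention or deferral were developed by Bartlett and Wegkamp (2008), Cortes et al. (2016) and Mozannar and Sontag (2020), among others. Regression with abstention under the squared loss was studied by Zaoui et al. (2020), Cheng et al. (2023) and Li et al. (2023). The closest work is that of Mao et al. (2024), whose setting we adopt. Montreuil et al. (2024) treat two-stage deferral for joint classification and regression. None of these works convexifies a non-convex regression loss.

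The least dimension of a consistent convex surrogate was introduced for finite losses by Ramaswamy and Agarwal (2016), and studied for continuous predictions by Finocchiaro et al. (2021). Our lower bound adapts their subgradient argument. The standard upper bound is the rank of the loss, which is infinite for every loss in Table 1. Dearborn and Frongillo (2018) proved that the mode and the modal interval have infinite elicitation complexity with respect to identifiable properties. Our results show that a kernel-smoothed mode can have finite or infinite convex dimension, depending on the kernel.

Ramaswamy et al. (2018) found that abstention at cost at most $1/2$ allows a logarithmic number of outputs in multi-class classification. Nueve et al. (2024) obtained related savings under low-noise assumptions. In regression, we find that deferral can decide whether any finite number of outputs suffices.

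Our surrogate uses the lifting of an optimization problem to moments of measures (Lasserre, 2001). Up to a penalty term, it is the piecewise polynomial lifted convex envelope that Bauermeister et al. (2022) use for Markov random fields. They prove that their relaxation gap vanishes as the number of moments grows. We prove that a fixed finite number of moments is *exact for all label distributions at once*, and we identify when this is possible.

## 2 Preliminaries

**Learning scenario of regression.** Let $\mathcal X$ be the input space, $\mathcal Y=[-B,B]$ the label space, and $\mathsf L\colon\mathcal Y\times\mathcal Y\to[0,\bar l]$ a continuous loss. We call $\mathsf L$ a $C^k$ loss if $\partial_t^j\mathsf L(t,y)$ exists and is jointly continuous for $j\le k$. It is *smooth* if this holds for all $k$. The risk of a prediction $t$ under a label distribution $p$ is
$$f_p(t)=\mathbb E_{y\sim p}[\mathsf L(t,y)].$$
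Minimizers of $f_p$ are always global minimizers over $\mathcal Y$. The set of label distributions carries the weak topology, in which it is compact.

**Regression with deferral.** There are $n_e$ experts, with costs $0\le c_j(x,y)\le\bar c_j$. A predictor $h$ and a deferral rule $\mathsf r$ incur the loss
$$L_{\rm def}(h,\mathsf r,x,y)=\mathsf L(h(x),y)1_{\mathsf r(x)=0}+\sum_{j=1}^{n_e}c_j(x,y)1_{\mathsf r(x)=j}.$$
We write $\bar c=\min_j\bar c_j$. Ordinary regression is the case $n_e=0$, for which we set $\bar c=\bar l$.

At each input, the pair $(h,\mathsf r)$ selects a decision in $\mathcal A=\mathcal Y\sqcup\{\bot_1,\dots,\bot_{n_e}\}$, where $\bot_j$ denotes deferral to expert $j$. For an outcome $z=(y,c_1,\dots,c_{n_e})$, we put $\ell_z(t)=\mathsf L(t,y)$ and $\ell_z(\bot_j)=c_j$.

**Learning with convex surrogate losses.** A *convex surrogate of dimension $D$* consists of a convex set $\mathcal U\subseteq\mathbb R^D$, a measurable link $\psi\colon\mathcal U\to\mathcal A$, and a loss $S(u,z)\ge0$. The loss is convex in $u\in\mathcal U$ and, for each $u$, bounded and measurable in $z$. A hypothesis $\mathsf s\colon\mathcal X\to\mathcal U$ has errors
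$$\mathcal E_S(\mathsf s)=\mathbb E[S(\mathsf s(x),z)],\qquad \mathcal E_{\rm def}(\mathsf s)=\mathbb E[\ell_z(\psi(\mathsf s(x)))].$$
Jointly convex predictor-rejector losses and convex score-based losses are both special cases.

For a hypothesis set $\mathcal H$, let $\mathcal E^*_S(\mathcal H)=\inf_{\mathsf s\in\mathcal H}\mathcal E_S(\mathsf s)$. The *minimizability gap* (Awasthi et al., 2022) is
$$\mathcal M_S(\mathcal H)=\mathcal E^*_S(\mathcal H)-\mathbb E_x\Big[\inf_{\mathsf s\in\mathcal H}\mathbb E_{y\mid x}[S(\mathsf s(x),z)]\Big].$$
The same notation is used for the deferral loss. We call $\mathcal H$ *complete* if $\{\mathsf s(x):\mathsf s\in\mathcal H\}=\mathcal U$ for every $x$.

A surrogate is *Bayes-consistent* if every sequence that asymptotically minimizes $\mathcal E_S$ over all measurable hypotheses has $\mathcal E_{\rm def}$ converging to the Bayes deferral error. This must hold for all distributions and all costs within the given bounds. Let $D^*$ be the least dimension of a Bayes-consistent convex surrogate, with $D^*=\infty$ if there is none.

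## 3 Single-stage scenario

We first give a sufficient condition and a necessary condition for $D^*<\infty$. We then show that they meet for smooth losses.

Cover $\mathcal Y$ by finitely many closed intervals, called *cells*. A *piecewise function* is a continuous function on their disjoint union. A *regret function* is a function
$$\Delta=f_p-v,\qquad 0\le v\le\min\{\bar c,\ \min f_p\}.$$
The conditional regret of predicting $t$ always has this form.

We call a finite-dimensional linear space $V$ of piecewise functions *adapted* if it contains the constants and, for every regret function $\Delta$ and every $y\in\mathcal Y$, some $q\in V$ satisfies
$$|\mathsf L(\cdot,y)-q|\le\Delta/5. \tag{1}$$
Thus the approximation must be exact at optimal predictions, but it may be poor where the regret is large.

Given an adapted space $V$, let $\tilde{\mathcal A}$ be the disjoint union of the cells and the points $\bot_j$. Extend the functions in $V$ to $\tilde{\mathcal A}$ by allowing arbitrary values at the points $\bot_j$. Choose a basis $1,\phi_1,\dots,\phi_D$ of the resulting space, so that $D=\dim V+n_e-1$. Writing $\nu(g)=\int g\,d\nu$, define
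$$S(u,z)=\min_{\nu}\big\{\nu(\ell_z)+\Lambda\,\|u-\nu(\phi)\|_2\big\},\qquad u\in\mathbb R^D, \tag{2}$$
where $\nu$ ranges over probability measures on $\tilde{\mathcal A}$. The expression in braces is jointly convex in $(u,\nu)$. Hence $S$ is convex in $u$, and it is clearly $\Lambda$-Lipschitz.

The minimizing $\nu$ in (2) may depend on the outcome $z$, which would ordinarily ruin consistency. Condition (1) ensures that this freedom gains at most half of the regret.

**Theorem 1.** *Let $V$ be adapted. There are a constant $\Lambda$ and a link $\psi$ such that the following holds for every complete $\mathcal H$, every $\mathsf s\in\mathcal H$, and all distributions and costs:*
$$\mathcal E_{\rm def}(\mathsf s)-\mathcal E^*_{\rm def}(\mathcal H)+\mathcal M_{\rm def}(\mathcal H)\le2(D+1)\big(\mathcal E_S(\mathsf s)-\mathcal E^*_S(\mathcal H)+\mathcal M_S(\mathcal H)\big). \tag{3}$$
*With a randomized link, the factor $2(D+1)$ can be replaced by $2$.*

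The proof is in Appendix B. For the family of all measurable functions the gaps vanish, and (3) gives Bayes-consistency. The next result is the necessary condition. It applies to every convex surrogate, whether or not its risk attains a minimum.

**Theorem 2.** *Suppose that a convex surrogate of dimension $D$ is Bayes-consistent for the constant costs $c_j\equiv\bar c_j$. Let $p$ satisfy $\min f_p\le\bar c$. Then there is a distribution $p'$, supported on at most $D+1$ points of the support of $p$, with the following properties.*

1. *Every minimizer $t_0$ of $f_p$ is a minimizer of $f_{p'}$.*
2. *Whenever $\mathsf L$ is $C^k$ and the derivatives of $f_p$ of orders $1,\dots,k$ vanish at such a point $t_0$, so do those of $f_{p'}$.*

The proof is in Appendix C. Call a minimizer $t_0$ of $f_p$ *flat* if $f_p(t)-f_p(t_0)=o(|t-t_0|^k)$ for every $k$. Define the *critical cost*
$$c^*=\inf\{\min f_p:\ f_p\text{ has a flat minimizer}\},\qquad\inf\emptyset=\infty.$$
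We call $\mathsf L$ *nondegenerate* if $f_p$ has no flat minimizer when $p$ is finitely supported. Our main result follows.

**Theorem 3.** *Let $\mathsf L$ be smooth.*

1. *If $\bar c<c^*$, then some space of piecewise polynomials is adapted. Hence a finite-dimensional Lipschitz convex surrogate satisfies the linear bound (3).*
2. *If $\bar c\ge c^*$ and $\mathsf L$ is nondegenerate, then no finite-dimensional convex surrogate is Bayes-consistent, even for constant costs.*

*In particular, for a smooth nondegenerate loss, $D^*<\infty$ if and only if $\bar c<c^*$.*

The proof is in Appendix D. For these losses there is no intermediate regime: if any convex surrogate is consistent, then one has a linear bound. Some nondegeneracy assumption is needed in the second part, as the constant loss shows.

As an example, take $\mathsf L(t,y)=1-K(t-y)$ with $K(s)=e^{-s^2/(1-s^2)}1_{|s|<1}$ and $B\ge2$. Consider a minimizer of a finite mixture. Atoms at distance at least $1$ contribute flat terms. The remaining terms sum to an analytic function with an essential singularity at $y+1$, where $y$ is the largest remaining atom. That sum is non-constant, hence not flat, so $\mathsf L$ is nondegenerate. The uniform distribution on $[-2,2]$ shows that $c^*<1$. Also $c^*>0$, because the infimum is attained (Appendix D) and only point masses have zero risk.

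For analytic losses, the obstruction never occurs.

**Corollary 4.** *Let $\mathsf L(t,y)=\rho(t-y)$, where $\rho\ge0$ is real-analytic on $\mathbb R$ and $\rho'(s)>0$ for $s>0$. Then $c^*=\infty$. For every $n_e\ge0$ and all cost bounds, a finite-dimensional convex surrogate satisfies (3).*

Indeed, each $f_p$ is analytic on $\mathbb R$ and strictly increasing on $[B,\infty)$, so it is flat nowhere. The corollary covers the Cauchy loss $\log(1+s^2)$ and the Welsch and Geman–McClure losses, although their risks can have many local minima.

A useful expert also makes the dimension small.

**Theorem 5.** *Let $\mathsf L(t,y)=1-K(t-y)$, where $K\in C^k(\mathbb R)$, $0\le K\le1$, and $K,K',\dots,K^{(k)}$ vanish at infinity. Let $\bar c<1$. Assume that for some $\delta>0$, all distributions $p$ on $\mathbb R$ and all $t\in\mathbb R$,*
$$\max\big\{f_p(t)-\bar c,\ |f_p'(t)|,\dots,|f_p^{(k)}(t)|\big\}\ge2\delta. \tag{4}$$
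*Then, for $B\ge2$, the bound (3) holds for a convex surrogate of dimension at most $n_e+C\log B$, where $C$ does not depend on $B$ or $n_e$. For the Welsch and Geman–McClure losses and every $\bar c<1$, assumption (4) holds with some $k$ and $\delta$.*

The proof is in Appendix E.

## 4 Two-stage scenario

In the two-stage method of Mao et al. (2024), the predictor is first trained for $\mathsf L$ alone, and the deferral rule is learned afterwards. With the logistic loss, their second stage is already convex. Their guarantee also requires the excess $\mathsf L$-error of the first stage to vanish. A convex first stage that ensures this is a Bayes-consistent surrogate with $n_e=0$. The next result determines how large it must be.

**Theorem 6.** *Let $n_e=0$ and $B\ge2$. There is an absolute constant $C$ such that*
$$\begin{aligned}
\lfloor B^2/4\rfloor-1&\le D^*\le CB^2&&\text{for the Welsch loss},\\
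\big\lfloor\tfrac\pi8e^{\pi B/2}\big\rfloor-1&\le D^*\le CBe^{\pi B/2}&&\text{for the Geman–McClure loss}.
\end{aligned}$$
*The upper bounds are achieved by surrogates satisfying (3).*

The proof is in Appendix F. The order $B^2$ matches the largest number of modes of a Gaussian mixture with means in $[-B,B]$ (Dytso et al., 2020; Kashyap and Krishnapur, 2020; Polyanskiy and Wu, 2020). Those results count local extrema and do not by themselves give either bound. For the Geman–McClure loss, the hard distribution is supported on the ground-state Bethe roots of the Heisenberg spin chain.

Theorems 5 and 6 separate the two scenarios. Take the Geman–McClure loss and one expert with cost bound below $1$. A convex first stage needs exponentially many outputs in $B$, whereas the entire single-stage system needs only logarithmically many.

## 5 Special case of truncated losses

The biweight and the truncated square are not smooth, so Theorem 3 does not apply to them. They nevertheless have thresholds, which can be computed exactly.

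**Theorem 7.** *Let $B\ge2$.*

1. *For the biweight, $c^*=(3+2\sqrt{21})/25\approx0.4866$. If $\bar c<c^*$, a convex surrogate of dimension $n_e+O(\log B)$ satisfies (3). If $\bar c>c^*$, then $D^*=\infty$.*
2. *For the truncated square, $c^*=0$, and $D^*=\infty$ for every $\bar c>0$.*

The proof is in Appendix G. For instance, biweight regression with abstention cost $0.48$ has a consistent convex surrogate of finite dimension. With cost $0.49$, or without abstention, it has none. We do not settle the case $\bar c=c^*$ for the biweight, and we do not claim that the term $\log B$ is necessary.

## References

- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. H-consistency bounds for surrogate loss minimizers. *ICML*, 2022.
- P. Bartlett, M. Wegkamp. Classification with a reject option using a hinge loss. *JMLR*, 2008.
- H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller, D. Cremers. Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields. arXiv:2107.06028, 2022.
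- H. Bethe. Zur Theorie der Metalle. *Zeitschrift für Physik*, 1931.
- X. Cheng, Y. Cao, H. Wang, H. Wei, B. An, L. Feng. Regression with cost-based rejection. *NeurIPS*, 2023.
- C. Cortes, G. DeSalvo, M. Mohri. Learning with rejection. *ALT*, 2016.
- K. Dearborn, R. Frongillo. On the indirect elicitability of the mode and modal interval. arXiv:1804.07742, 2018.
- A. Dytso, S. Yagli, H. V. Poor, S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inf. Theory*, 2020.
- J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
- J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inf. Theory*, 2004.
- R. Griffiths. Magnetization curve at zero temperature for the antiferromagnetic Heisenberg linear chain. *Physical Review*, 1964.
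- L. Hulthén. Über das Austauschproblem eines Kristalles. *Arkiv för Matematik, Astronomi och Fysik*, 1938.
- N. Kashyap, M. Krishnapur. How many modes can a mixture of Gaussians with uniformly bounded means have? arXiv:2005.01580, 2020.
- J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 2001.
- X. Li, S. Liu, C. Sun, H. Wang. When no-rejection learning is consistent for regression with rejection. arXiv:2307.02932, 2023.
- A. Mao, M. Mohri, Y. Zhong. Regression with multi-expert deferral. arXiv:2403.19494, 2024.
- Y. Montreuil, S. H. Yeo, A. Carlier, L. X. Ng, W. T. Ooi. A two-stage learning-to-defer approach for multi-task learning. arXiv:2410.15729, 2024.
- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
- E. Nueve, B. Waggoner, D. Kimpara, J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.
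- Y. Polyanskiy, Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.
- G. Pronko, Yu. Stroganov. Bethe equations "on the wrong side of the equator". *J. Phys. A*, 1999.
- H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- H. Ramaswamy, A. Tewari, S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 2018.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- S. Wąsowicz. Polynomial selections and separation by polynomials. *Studia Mathematica*, 1996.
- A. Zaoui, C. Denis, M. Hebiri. Regression with reject option and application to kNN. *NeurIPS*, 2020.

## Appendix A. Useful lemmas

The first lemma is a form of the polynomial separation theorem for higher-order convex functions (Wąsowicz, 1996). We include its proof.

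**Lemma 8.** *Let $J$ be a compact interval, $j\ge0$, and $g,G\in C^j(J)$. Suppose that $G\ge0$, that $G^{(j)}$ has no zero, and that $|g^{(j)}|\le|G^{(j)}|$. Then some polynomial $q$ of degree less than $j$ satisfies $|g-q|\le G$ on $J$.*

*Proof.* For $j=0$, take $q=0$. For $j\ge1$, the constraint at each point of $J$ defines a closed convex subset of the $j$-dimensional space of polynomials. Any $j$ of these sets have compact intersection. By Helly's theorem, it suffices to satisfy the constraints at any $j+1$ distinct points $t_0,\dots,t_j$.

Write $[g]=\sum_ia_ig(t_i)$ for the divided difference at these points. The $j$th derivatives of $G+g$ and $G-g$ have the same constant weak sign. By the mean value theorem for divided differences, so do $[G+g]$ and $[G-g]$. Therefore
$$|[g]|\le|[G]|\le\sum_i|a_i|G(t_i).$$
Choose $\theta\in[-1,1]$ with $[g]=\theta\sum_i|a_i|G(t_i)$. The values $g(t_i)-\theta\operatorname{sign}(a_i)G(t_i)$ have zero divided difference. They are therefore interpolated by a polynomial of degree less than $j$, which satisfies the $j+1$ constraints. ∎

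**Lemma 9.** *Let $\mathsf L$ be $C^k$, and suppose that $\max_{0\le j\le k}|\Delta^{(j)}(t)|\ge2\delta>0$ for all $t$ and all regret functions $\Delta$. Let $J$ be a cell of length at most $1$ on which $\partial_t^j\mathsf L(\cdot,y)$ varies by at most $\delta/5$ for all $j\le k$ and all $y$. Then, for every $\Delta$ and $y$, some polynomial of degree at most $k$ satisfies (1) on $J$.*

*Proof.* Some $j\le k$ has $|\Delta^{(j)}|\ge2\delta$ at the left endpoint of $J$, hence $|\Delta^{(j)}|\ge\delta$ throughout $J$. Let $T$ be the degree-$k$ Taylor polynomial of $\mathsf L(\cdot,y)$ at that endpoint, and let $g=\mathsf L(\cdot,y)-T$. Then $|g^{(k)}|\le\delta/5$. Integrating from the endpoint gives $|g^{(j)}|\le\delta/5$. Apply Lemma 8 with $G=\Delta/5$, and add $T$ to the resulting polynomial. ∎

## Appendix B. Proof of Theorem 1

**The link.** Let $\Pi$ be the Euclidean projection onto the compact convex hull of $\phi(\tilde{\mathcal A})$. By Carathéodory's theorem, $\Pi u=\nu_u(\phi)$ for a probability measure $\nu_u$ with at most $D+1$ atoms. The atoms and weights can be chosen measurably, since a continuous surjection between compact metric spaces has a Borel right inverse. Let $\psi(u)$ be the decision given by a heaviest atom. The randomized link samples from $\nu_u$.

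**The conditional bound.** Fix $x$, and let $\mathbb E$ denote expectation over $z$ given $x$. Put
$$v=\min_a\mathbb E[\ell_z(a)],\qquad\Delta(a)=\mathbb E[\ell_z(a)]-v.$$
Since $v\le\bar c$, the restriction of $\Delta$ to the cells is a regret function. For each $z$, take the function given by (1) and extend it by the values $c_j$ at $\bot_j$. The result $q_z=b_z+\langle\theta_z,\phi\rangle$ satisfies $|\ell_z-q_z|\le\Delta/5$ on $\tilde{\mathcal A}$.

The supremum norm of $q_z$ is at most $\max\{6\bar l/5,\bar c_1,\dots,\bar c_{n_e}\}$. By equivalence of norms, $\|\theta_z\|_2\le C$ for a constant $C$ that depends only on $\phi$ and these bounds. Set $\Lambda=5C/4$.

Fix any two probability measures $\nu,\nu'$ on $\tilde{\mathcal A}$. Write $r=\nu(\Delta)$, $r'=\nu'(\Delta)$ and $d=\|\nu(\phi)-\nu'(\phi)\|_2$. For every $z$,
$$|\nu(\ell_z)-\nu'(\ell_z)|\le\frac{r+r'}5+Cd. \tag{5}$$
Averaging over $z$ gives $r'-r\le(r+r')/5+Cd$, which rearranges to $(r+r')/5\le r/2+Cd/4$. Substituting this into (5), we obtain, for all $\nu$, $\nu'$ and $z$,
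$$\nu'(\ell_z)+\Lambda d\ge\nu(\ell_z)-\tfrac12\nu(\Delta).$$

Now take $\nu=\nu_u$. Since $\Pi$ is non-expansive and fixes $\nu'(\phi)$, we have $d\le\|u-\nu'(\phi)\|_2$. Minimizing over $\nu'$ yields $S(u,z)\ge\nu_u(\ell_z)-\nu_u(\Delta)/2$. Consequently,
$$\mathbb E[S(u,z)]-v\ \ge\ \frac{\nu_u(\Delta)}2\ \ge\ \frac{\Delta(\psi(u))}{2(D+1)}. \tag{6}$$

If $a^*$ is an optimal decision, then $S(\phi(a^*),z)\le\ell_z(a^*)$. Together with (6), this shows that $\min_u\mathbb E[S(u,z)]=v$ and that $\psi(\phi(a^*))$ is optimal. For a complete $\mathcal H$, both best-in-class conditional errors therefore equal $v$. Taking the expectation of (6) over $x$ proves both claims. ∎

## Appendix C. Proof of Theorem 2

We use only distributions concentrated on one input, with the constant costs $\bar c_j$.

Partition $\mathcal Y$ into finitely many intervals of length at most $\epsilon$, and discard those of zero mass. Write $p=\sum_iw_ip_i$, where $w_i>0$ and the $p_i$ are the conditional distributions on the intervals. The functions $S_i(u)=\mathbb E_{y\sim p_i}[S(u,z)]$ are finite, non-negative and convex on $\mathcal U$.

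We use the following fact (Rockafellar, 1970, Theorem 16.4). If the domains of finitely many proper convex functions share a relative interior point, then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained. Apply it at the origin to the functions $w_iS_i$, extended by $+\infty$ outside $\mathcal U$. It provides affine functions $\alpha_i\le S_i$ such that
$$\sum_iw_i\alpha_i\equiv\inf_u\sum_iw_iS_i(u).$$

Let $(u_n)$ be a minimizing sequence for $\sum_iw_iS_i$. Then $S_i(u_n)-\alpha_i(u_n)\to0$ for each $i$. Passing to a subsequence, we may assume that $\psi(u_n)$ converges to some $a^*\in\mathcal A$. Consider the polytope
$$Q=\Big\{w'\ge0:\ \sum_iw'_i=1,\ \sum_iw'_i\nabla\alpha_i=0\Big\},$$
which contains $w$. For $w'\in Q$, the function $\sum_iw_i'\alpha_i$ is a constant lower bound on $\sum_iw_i'S_i$, and this bound is approached along $(u_n)$. So $(u_n)$ is also a minimizing sequence for the label distribution $\sum_iw'_ip_i$. By consistency and continuity, $a^*$ is an optimal decision for each of these distributions.

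The regret $\Delta_{w'}(a)$ of a decision $a$ is therefore its risk minus the risk of $a^*$. In particular, it is a non-negative affine function of $w'\in Q$.

Let $w'$ be a vertex of $Q$. It has at most $D+1$ non-zero entries. Since every $w_i$ is positive, $w=\theta w'+(1-\theta)w''$ for some $\theta\in(0,1)$ and $w''\in Q$. Using $\min f_p\le\bar c$, we get
$$0\le\Delta_{w'}(t)\le\frac{\Delta_w(t)}\theta=\frac{f_p(t)-\min f_p}\theta\qquad(t\in\mathcal Y).$$
Thus $\Delta_{w'}$ vanishes at every minimizer of $f_p$, to at least the same order as $f_p-\min f_p$. Hence $p_\epsilon=\sum_iw_i'p_i$ has properties 1 and 2.

Both properties are preserved under weak limits. Each $p_\epsilon$ is carried by the intersection of the support of $p$ with at most $D+1$ intervals of length at most $\epsilon$. Any weak limit point as $\epsilon\to0$ is the required $p'$. ∎

## Appendix D. Proof of Theorem 3

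Let $Z_k$ be the set of pairs $(p,t)$ such that $t$ minimizes $f_p$ and $f_p'(t)=\dots=f_p^{(k)}(t)=0$. Each map $(p,t)\mapsto f_p^{(j)}(t)$ is continuous, so the sets $Z_k$ are compact and nested. Their intersection consists of the pairs with $t$ a flat minimizer. In particular, the infimum defining $c^*$ is attained when it is finite.

**Case I: $\bar c<c^*$.** The nested compact sets $Z_k\cap\{f_p(t)\le\bar c\}$ have empty intersection, so one of them is empty. Fix such a $k$.

Suppose that a regret function $\Delta=f_p-v$ had $\Delta^{(j)}(t)=0$ for all $0\le j\le k$. Then $f_p(t)=v\le\min\{\bar c,\min f_p\}$, and $(p,t)$ would belong to that empty set. Thus $\max_{0\le j\le k}|\Delta^{(j)}(t)|$ is positive on the compact set of admissible triples $(p,v,t)$. By continuity, it is at least some $2\delta>0$.

By uniform continuity, $\mathcal Y$ can be divided into finitely many cells satisfying the hypothesis of Lemma 9. The piecewise polynomials of degree at most $k$ on these cells form an adapted space, and Theorem 1 applies.

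**Case II: $\bar c\ge c^*$.** Some $f_p$ has a flat minimizer and satisfies $\min f_p=c^*\le\bar c$. If a finite-dimensional convex surrogate were Bayes-consistent, Theorem 2 would give a finitely supported $p'$ for which $f_{p'}$ has a flat minimizer. This contradicts nondegeneracy. ∎

## Appendix E. Proof of Theorem 5

For given $p$ and $y$, only boundedly many cells matter. We compress the features using the dual certificate construction of sparse recovery (Fuchs, 2004). All constants below are independent of $B$.

**Local approximations.** Since $v\le\bar c$, assumption (4) gives the derivative bound required in Lemma 9. The functions $K,\dots,K^{(k)}$ are uniformly continuous, so that lemma applies to every cell of length at most some fixed $\lambda\le1$. Divide $\mathcal Y$ into $O(B)$ cells with lengths in $[\lambda/2,\lambda]$. On each cell, take the monomials of degree at most $k$ in the affine coordinate ranging over $[0,1]$, and extend them by zero to the other cells. Denote these functions by $(b_i)_{i\in I}$.

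Fix $\Delta=f_p-v$ and $y$. On each cell, Lemma 9 gives a polynomial within $\Delta/5$ of $K(\cdot-y)$. It is bounded by $6/5$, so its coefficients $\theta_i$ are bounded by a constant $C_k$.

**Active cells.** Put $\gamma=1-\bar c$, and choose $R$ such that $K\le\gamma/20$ outside $[-R,R]$. Call a cell *active* if its closed $R$-neighborhood contains $y$ or has $p$-mass at least $\gamma/4$. Each point lies in at most $4R/\lambda+2$ of these neighborhoods. There are therefore at most $(4R/\lambda+2)(1+4/\gamma)$ active cells. The set $T\subseteq I$ of their indices has size at most a constant $m$.

On an inactive cell, $K*p\le\gamma/4+\gamma/20$. Hence, on such a cell,
$$K(\cdot-y)\le\gamma/20,\qquad\Delta\ge\gamma-K*p\ge\gamma/2. \tag{7}$$

**Compression.** Choose a constant $\mu>0$ with $m\mu\le1/2$ and $2(k+1)C_km\mu\le\gamma/20$. There are unit vectors $(a_i)_{i\in I}$ in $\mathbb R^d$, with $d=O(\mu^{-2}\log|I|)$, such that $|\langle a_i,a_{i'}\rangle|\le\mu$ for $i\ne i'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Define
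$$q_\xi=\sum_{i\in I}\langle\xi,a_i\rangle b_i,\qquad V=\{\alpha+q_\xi:\ \alpha\in\mathbb R,\ \xi\in\mathbb R^d\}.$$
This space does not depend on $\Delta$ or $y$.

The Gram matrix $\Gamma$ of $(a_i)_{i\in T}$ satisfies $\|\Gamma-\mathrm{Id}\|_{\infty\to\infty}\le1/2$, so $\|\Gamma^{-1}\theta_T\|_\infty\le2C_k$. Take $\xi=\sum_{i\in T}(\Gamma^{-1}\theta_T)_ia_i$. Then $\langle\xi,a_i\rangle=\theta_i$ for $i\in T$, and $|\langle\xi,a_i\rangle|\le2C_km\mu$ for $i\notin T$.

On active cells, $|K(\cdot-y)-q_\xi|\le\Delta/5$ by construction. On inactive cells, $|q_\xi|\le\gamma/20$, and the same inequality follows from (7). Thus $1-q_\xi$ satisfies (1). So $V$ is adapted and has dimension $O(\log B)$, and Theorem 1 applies.

**The Welsch and Geman–McClure losses.** Suppose that (4) fails for all $k$ and $\delta$. After translation, there are distributions $p_k$ with
$$K*p_k(0)\ge\gamma-1/k,\qquad|K^{(j)}*p_k(0)|\le1/k\quad(1\le j\le k).$$
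Let $p_\infty$ be a vague limit point, which is a measure of mass at most $1$. All derivatives of $K$ vanish at infinity. Therefore $K*p_\infty(0)\ge\gamma>0$, and all derivatives of $K*p_\infty$ vanish at $0$. Both kernels are bounded and holomorphic on $|\operatorname{Im}s|<1/2$, so $K*p_\infty$ is analytic and hence a positive constant. But it tends to zero at infinity, a contradiction. ∎

## Appendix F. Proof of Theorem 6

### F.1 Welsch loss

**Upper bound.** Use a single cell. Let $g_y(t)=e^{t^2/2}K(t-y)=e^{ty-y^2/2}$. For a regret function $\Delta=f_p-v$, put $G=e^{t^2/2}\Delta/5$. Then
$$5G=\kappa e^{t^2/2}-\mathbb E_{y\sim p}[g_y],\qquad\kappa=1-v\ge\max_{\mathcal Y}K*p\ge\frac{e^{-1/2}}{B+1}.$$
The last inequality holds because some subinterval of $\mathcal Y$ of length at most $2$ has mass at least $1/(B+1)$.

For even $m$ and a standard Gaussian variable $W$,
$$|g_y^{(m)}(t)|\le B^me^{t^2/2},\qquad\big(e^{t^2/2}\big)^{(m)}=e^{t^2/2}\,\mathbb E[(t+W)^m]\ge(m-1)!!\,e^{t^2/2}.$$
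By Stirling's formula, some even $m=O(B^2)$ satisfies $(m-1)!!\ge6e^{1/2}(B+1)B^m$. For this $m$, we have $G^{(m)}\ge B^me^{t^2/2}\ge|g_y^{(m)}|$. Lemma 8 gives a polynomial $q$ of degree less than $m$ with $|K(t-y)-q(t)e^{-t^2/2}|\le\Delta(t)/5$. Hence the functions $1$ and $t^je^{-t^2/2}$, $0\le j<m$, span an adapted space.

**Lower bound.** Let $N=\lfloor B^2/4\rfloor$. Let $y_k$ and $w_k>0$ be the nodes and weights of the $N$-point Gauss quadrature for $W$, which is exact through degree $2N-1$. The nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1}$. They therefore lie in $[-2\sqrt N,2\sqrt N]\subseteq\mathcal Y$.

The function $y\mapsto e^{ty}$ has a non-negative derivative of order $2N$, so it lies above its Hermite interpolant at the doubled nodes. Thus $\sum_kw_ke^{ty_k}\le e^{t^2/2}$. By exactness, the difference is $O(t^{2N})$.

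Give $y_k$ mass proportional to $w_ke^{y_k^2/2}$. The resulting $f_p$ is minimized at $0$, where its first $2N-1$ derivatives vanish. The masses $p_k'$ of the distribution in Theorem 2 then satisfy
$$\sum_kp'_ke^{-y_k^2/2}e^{ty_k}=\kappa'e^{t^2/2}+O(t^{2N})$$
for some $\kappa'>0$. The first $N$ Taylor coefficients form a Vandermonde system, whose unique solution is $p'_ke^{-y_k^2/2}=\kappa'w_k$. So $p'$ has $N$ atoms, and $D^*\ge N-1$.

### F.2 Geman–McClure loss: upper bound

Use the cells $[-B,0]$ and $[0,B]$. By symmetry, it suffices to treat the second. We introduce a pole that dominates all high derivatives.

Put $\sigma=(B+1)/(B+2)$, $M=B+2$, $T=e^{\pi(B+2)/2}$, and
$$t(\tau)=B+1-\frac{2\sigma}\pi\log(1+\tau),\qquad\operatorname{Re}\tau>-1.$$
The cell $[0,B]$ corresponds to a compact interval $J\subset(0,T-1]$. On the whole half-plane, $|\operatorname{Im}t(\tau)|<\sigma$, so $|K(t(\tau)-y)|\le1/(1-\sigma^2)\le M$. The function
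$$g_y(\tau)=\frac{K(t(\tau)-y)-K(B+1-y)}\tau$$
is holomorphic on the half-plane and bounded by $2M$. This bound is immediate for $|\tau|\ge1$, and follows from the Schwarz lemma for $|\tau|<1$. Cauchy's estimate gives
$$|g_y^{(m)}(\tau)|\le2M\,m!\,(1+\tau)^{-m}\qquad(\tau>0).$$

For a regret function $\Delta=f_p-v$, put $G(\tau)=\Delta(t(\tau))/(5\tau)$, which is non-negative on $J$. Then
$$5G(\tau)=\frac\kappa\tau-\mathbb E_{y\sim p}[g_y(\tau)],\qquad\kappa=f_p(B+1)-v,$$
where $f_p=1-K*p$ is extended to $\mathbb R$. Since $v\le f_p(B)$,
$$\kappa\ge\min_{0\le s\le2B}\big(K(s)-K(s+1)\big)\ge\gamma:=(2B+2)^{-4}.$$

Take $m=\lceil T\log(12MT/\gamma)\rceil=O(Be^{\pi B/2})$. On $J$ we have $\log(1+1/\tau)\ge1/T$, and therefore $\kappa\tau^{-m-1}\ge12M(1+\tau)^{-m}$. It follows that
$$|G^{(m)}(\tau)|\ge2M\,m!\,(1+\tau)^{-m}\ge|g_y^{(m)}(\tau)|.$$
Apply Lemma 8 and multiply by $\tau$. This gives a polynomial in $\tau$ of degree at most $m$ that satisfies (1) on the cell. The two cells together yield an adapted space of dimension $2(m+1)$.

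### F.3 Geman–McClure loss: lower bound

Let $N=\lfloor\frac\pi8e^{\pi B/2}\rfloor$. We will find distinct points $y_k\in\mathcal Y$ and weights $w_k>0$ such that
$$F(t):=1-\frac{t^{2N}}{\prod_{k=1}^N\big(1+(t-y_k)^2\big)}=\sum_{k=1}^Nw_kK(t-y_k). \tag{8}$$

This suffices. For $p$ proportional to $\sum_kw_k\delta_{y_k}$, the risk is minimized at $0$, where its first $2N-1$ derivatives vanish. Suppose that the distribution $p'$ of Theorem 2 has $N'$ atoms. Then $f_{p'}-f_{p'}(0)$ is a non-zero rational function whose numerator has degree at most $2N'$ and a zero of order at least $2N$. Hence $N'\ge N$, and $D^*\ge N-1$.

Equations (9) below are those of Bethe (1931) for the ground state of the Heisenberg chain. Their solvability is classical (Griffiths, 1964), and so is their connection with partial fractions (Pronko and Stroganov, 1999). The Fourier calculation in Step 4 goes back to Hulthén (1938). We prove everything that we need.

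**Step 1: the nodes.** We seek $y_1<\dots<y_N$ with
$$Z(y_k)=\pi\Big(k-\frac{N+1}2\Big),\qquad Z(y):=2N\arctan y-\sum_j\arctan\frac{y-y_j}2. \tag{9}$$
Consider the map of $(y_1,\dots,y_N)$ whose $k$th coordinate is
$$\tan\Big(\frac1{2N}\Big[\pi\Big(k-\frac{N+1}2\Big)+\sum_j\arctan\frac{y_k-y_j}2\Big]\Big).$$
The argument of the tangent is at most $\vartheta=\pi(N-1)/(2N)$ in absolute value. It is strictly increasing in $k$ whenever $y_1\le\dots\le y_N$. The map thus sends the compact convex set $\{-\tan\vartheta\le y_1\le\dots\le y_N\le\tan\vartheta\}$ continuously into its strictly ordered points. Brouwer's theorem gives a fixed point, which solves (9).

**Step 2: the weights.** The function $F$ vanishes at infinity, is real on $\mathbb R$, and has simple poles at $y_k\pm i$. Its residue at $y_k+i$ is $w_k/(2i)$, where
$$w_k=-\frac{(y_k+i)^{2N}}{\prod_{j\ne k}(y_k-y_j)(y_k-y_j+2i)}.$$
By (9), the argument of $w_k$ is
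$$\pi+N\pi-\frac{(N-1)\pi}2-(N-k)\pi-Z(y_k)=2\pi.$$
Thus $w_k>0$, and the partial fraction expansion of $F$ is (8).

**Step 3: the counting function.** Put $H=\frac12\operatorname{sign}$ and $n(y)=\sum_jH(y-y_j)$, and let $E=n-Z/\pi$. We claim that $|E|\le1/2$ away from the nodes.

Let $a_r(y)=r/(\pi(r^2+y^2))$, so that $a_1*a_1=a_2$. For real $s\ne0$, we have $\operatorname{Re}K(s+i)=1/(s^2+4)=\frac12(a_1*K)(s)$. Since $F\le1$ on $\mathbb R$, equation (8) gives, for every real $y$ other than a node,
$$\operatorname{Re}\big(1-F(y+i)\big)=1-\tfrac12(a_1*F)(y)\ge\tfrac12.$$
On the other hand,
$$1-F(y+i)=\frac{(y+i)^{2N}}{\prod_j(y-y_j)(y-y_j+2i)},$$
and this number has argument $\pi E(y)$ modulo $2\pi$. Hence $\cos(\pi E)>0$ away from the nodes.

By (9), $E(y_k^\pm)=\pm1/2$. On each interval of the complement of the nodes, $E$ is continuous, so it stays in one component of $\{s:\cos\pi s>0\}$. The only component whose closure contains $1/2$ or $-1/2$ is $(-1/2,1/2)$. This proves the claim.

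**Step 4: the nodes lie in $\mathcal Y$.** Since $a_r*H=\frac1\pi\arctan(\cdot/r)$, the definition of $E$ reads
$$n+a_2*n=2N\,a_1*H+E. \tag{10}$$
Let $b(y)=1/(4\cosh(\pi y/2))$. Its Fourier transform is $1/(2\cosh\xi)$, and that of $a_r$ is $e^{-r|\xi|}$. Hence $b$ has mass $1/2$, and $b+b*a_2=a_1$. The function $R=b*a_1$ is positive, has mass $1/2$, and satisfies
$$(\delta_0-R)*(\delta_0+a_2)=\delta_0,\qquad(\delta_0-R)*a_1=b.$$
Convolving (10) with $\delta_0-R$ gives $n=2N\,b*H+E-R*E$. By Step 3, $|E-R*E|\le3/4$. For every $y>B$ other than a node, it follows that
$$\#\{j:y_j>y\}=\frac N2-n(y)\le2N\int_y^\infty b+\frac34\le\frac{2N}\pi e^{-\pi y/2}+\frac34<1.$$
So no node exceeds $B$. The same estimate on the left shows that no node is below $-B$. ∎

## Appendix G. Proof of Theorem 7

Put $c_0=(3+2\sqrt{21})/25$, and let $a>0$ satisfy $a^2=(6-\sqrt{21})/5$.

**The biweight below the threshold.** The function $\rho=1-K$ is $C^2$. Expanding, we find
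$$\rho(s)+\frac{c_0}6\rho''(s)-c_0=\begin{cases}s^2(s^2-a^2)^2,&|s|\le1,\\1-c_0,&|s|\ge1.\end{cases} \tag{11}$$
Hence $f_p+\frac{c_0}6f_p''\ge c_0$ for every $p$, and in particular $c^*\ge c_0$. If $\bar c<c_0$, then (4) holds with $k=2$ and $2\delta=(c_0-\bar c)/2$, so Theorem 5 applies.

**Reduction for the negative statements.** For either loss, a finitely supported $p'$ cannot have an interval of minimizers. Indeed, $K*p'$ is positive on such an interval. On a subinterval without breakpoints, it is a polynomial of degree $6$ or $2$, whose leading coefficient is minus the mass of the contributing atoms. It is therefore not constant.

By Theorem 2, it now suffices to construct distributions that have an interval of minimizers, with minimal risk tending to $c_0$ for the biweight and to $0$ for the truncated square. This also gives the stated values of $c^*$.

**A limiting distribution for the biweight.** Let $\omega=1/(\sqrt{21}\,a^2)\approx0.770$ and
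$$p_0=(1-\omega)\delta_0+\frac\omega2(\delta_a+\delta_{-a}).$$
Its second and fourth moments are $m_2=1/\sqrt{21}$ and $a^2m_2$. These give $f_{p_0}''(0)=0$, and then (11) gives $f_{p_0}(0)=c_0$. For $|t|\le1-a$,
$$f_{p_0}(t)=c_0+\beta t^4+t^6,\qquad\beta=15m_2-3>0.$$
For $|t|\ge1-a\approx0.468$, at most one of the atoms $\pm a$ contributes, and $K(t)\le K(1-a)<1/2$. In that range $f_{p_0}(t)\ge1/2>c_0$. So $0$ is the unique minimizer.

**Flattening the minimum.** For small $\eta>0$, let $A_\eta=\{y:\ 1-\eta\le|y|\le1+\eta\}$, and consider
$$\mu=p_0+\theta\delta_0+g(y)1_{A_\eta}(y)\,dy,$$
where $\theta\in\mathbb R$ and $g$ is an even polynomial of degree at most $2$. Write $\tilde K(s)=(1-s^2)^3$. For $|t|\le\eta$,
$$K*\mu(t)=\tilde K*p_0(t)+\theta\tilde K(t)+\int_{\mathbb R}K(t-y)g(y)\,dy-\int_{-1+\eta}^{1-\eta}\tilde K(t-y)g(y)\,dy.$$
The right side is an even polynomial in $t$ of degree at most $6$, and the first integral has degree at most $2$. Requiring the coefficients of $t^2$, $t^4$ and $t^6$ to vanish gives three linear equations in $\theta$ and the two coefficients of $g$. These equations depend continuously on $\eta$.

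At $\eta=0$, the two integrals differ by $O(t^4)$, because $\tilde K$ has triple zeros at $\pm1$. The equations then reduce to
$$\theta=0,\qquad\int_{-1}^1g(y)\,dy=1,\qquad\int_{-1}^1y^2g(y)\,dy=m_2.$$
This system is non-singular, and its solution has $g(\pm1)=\beta/4>0$. For small $\eta$, the solution therefore defines a positive measure $\mu$ on $\mathcal Y$ such that $K*\mu$ is constant on $[-\eta,\eta]$. Moreover, $\mu\to p_0$ in total variation as $\eta\to0$.

It remains to check that this constant is the global maximum of the even function $K*\mu$. There are two ranges.

- On $[\eta,1/4]$, the three atoms and all of the right component of $A_\eta$ lie within distance $1$ of $t$, and the left component contributes nothing. So $K*\mu$ is a polynomial there, with coefficients tending to those of $1-c_0-\beta t^4-t^6$. For small $\eta$, its fourth derivative is negative. Since $K''$ is Lipschitz and the added density is bounded, $K*\mu$ is $C^3$ on $[-1/4,1/4]$. Its first three derivatives thus vanish at $\eta$, and it decreases on $[\eta,1/4]$.
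- For $t\ge1/4$, the function $K*p_0$ stays a fixed distance below its maximum. As $K*\mu\to K*p_0$ uniformly, $K*\mu(t)<K*\mu(0)$ in this range for small $\eta$.

After normalization, $\mu$ has $[-\eta,\eta]$ as an interval of minimizers, and its minimal risk tends to $c_0$.

**The truncated square.** Take
$$\mu=\delta_0+\frac{1_{A_\eta}(y)}{2(1-\eta)}\,dy.$$
The same decomposition, with $\tilde K(s)=1-s^2$, shows that the density contributes $t^2$ plus a constant on $[-\eta,\eta]$. This cancels the term $-t^2$ from the atom, so $K*\mu$ is constant there. The function $K*\mu$ is $C^1$ on $[-1/4,1/4]$ and is a strictly concave quadratic on $[\eta,1/4]$, so it decreases on the latter interval. For $t\ge1/4$, uniform convergence to $K$ gives $K*\mu(t)<K*\mu(0)$ when $\eta$ is small. After normalization, we obtain an interval of minimizers with minimal risk tending to $0$. ∎
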